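# Fewer Directions, Not Fewer Bits: The Memory Cost of Momentum under Gaussian Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit AdamW rewrites its first moment after every gradient, so storage errors accumulate. This paper asks how much of that moment *any* method can keep in a given number of persistent bits. The gradient noise is Gaussian and independent over time, the error is quadratic and time-averaged, and the storage method is unrestricted. As the momentum coefficient $\beta$ tends to $1$, we determine the cost at every accuracy, up to $o(1)$ bits per retained direction. With $n=1/(1-\beta^2)$, keeping a fixed fraction $p<1$ of the variance of a high-dimensional isotropic moment costs $\frac p2[\log_2(e\,n\ln n)+o(1)]$ bits per parameter. This cost is attained by storing a subspace at about $\frac12\log_2(n\ln n)$ bits per direction and discarding the rest. For a general noise covariance and a fixed preconditioner, the allocation becomes reverse water-filling with a jump from zero bits to this bitwidth. The lower bounds hold in every dimension, while the matching construction needs long blocks. A second, slightly weaker lower bound has explicit constants and holds for every $\beta$.

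## 1 Introduction

AdamW's moment buffers have been compressed to 8 bits (Dettmers et al., 2022) and to 4 bits (B. Li et al., 2023). H. Li et al. (2026) improve the 4-bit second moment by rounding it in preconditioner space. Their ablations also point to the first moment as a main remaining obstacle. In one comparison, storing it in NF4 instead of FP32 raises the validation-loss gap from $0.0049$ to $0.0207$. They measure its accumulated distortion against an unquantized shadow recurrence, and they name storage below four bits as future work.

Going further calls for a limit that no redesign can evade. A method could use vector codebooks, adaptive sparsity, residual buffers or a subspace that moves with the state. It could also spread a few bits over every coordinate or spend many bits on a few. The published lower bounds we know of do not settle this choice. They either leave constants unspecified or become tight only as the error vanishes.

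The key observation is that a stored moment has to absorb small increments while representing a much larger sum. This forces its distribution to have a certain effective dimension at every intermediate scale, and each scale costs memory. A method whose effective dimension is close to the minimum must also round very precisely along a subspace. Adding the two costs gives the answer, including its constant term.

The paper makes two contributions, both for independent Gaussian noise and time-averaged quadratic error.

- **The cost at every accuracy as $\beta\to1$.** Projection followed by quantization is optimal among all finite-memory methods, up to $o(1)$ bits per retained direction (Theorem 2, matched in long blocks by Proposition 1). Corollary 3 extends this to any noise covariance and any fixed preconditioner.
- **An explicit bound for every $\beta$.** Theorem 4 needs no limit in $\beta$ or in the dimension. For example, at $\beta=0.99$ no method with one bit per parameter keeps more than $27.4\%$ of the variance of an isotropic moment. Subspace storage keeps $20.9\%$ in long blocks.

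## 2 Preliminaries

### 2.1 Terminology and Notation

Fix $\beta\in(0,1)$ and put $q=1-\beta^2$, $n=1/q$ and $L=\ln n$. After subtracting a known gradient mean, whitening and rescaling, the first moment is
$$
m_t=\beta m_{t-1}+w_t,\qquad m_0=0,\qquad w_t\ \text{i.i.d.}\ \mathcal N(0,qI_d).
$$
Each coordinate has limiting variance one.

A **$B$-bit scheme** has a state with at most $2^B$ values and arbitrary measurable rules
$$
S_t=f_t(S_{t-1},w_t,\xi),\qquad \hat m_t=\hat f_t(S_t,\xi).
$$
The seed $\xi$ is independent of the noise. The seed, the step counter and all temporary computation are free. Every persistent quantity that depends on the gradients, such as a block scale or a mask, belongs to $S_t$.

A scheme **retains** $(p_1,\dots,p_d)\in[0,1)^d$ if, along some sequence of horizons $T\to\infty$,
$$
\limsup\ \frac1T\sum_{t\le T}\mathbb E(m_{t,i}-\hat m_{t,i})^2\le1-p_i\qquad\text{for all }i.
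$$
We call $\sum_ip_i$ the number of retained directions.

### 2.2 Related Work

**Low-precision optimizer states.** Tang et al. (2025) prove convergence under relative-error quantization. Topollai and Choromanska (2026) study stale states, and Zhan et al. (2026) study dithering inside moving averages. These works analyze particular classes of quantizers. GaLore (Zhao et al., 2024) and Flora (Hao et al., 2024) keep moments in subspaces, and GaLore combines this with 8-bit storage. Our contribution is a lower bound that matches this combination.

**Computing sums under rate constraints.** Repeated storage is a cascade of source codes. The dense scheme below is the recompression strategy of Cuff et al. (2009). Yang et al. (2016) analyze accumulated distortion on trees and obtain rate bounds that differ by $O(\sqrt D)$ at small distortion $D$. Our proof starts from their device of comparing successive conditional means. It also covers the range in which most of the variance is lost. Wen et al. (2025) constrain the mutual information between state and history, which is a relaxation of the hard memory limit used here.

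**Streaming lower bounds.** Braverman et al. (2020) showed that approximating a sum of $n$ random signs needs $\Omega(\log n)$ bits. Braverman et al. (2024) treat several passes and many simultaneous instances. Z. Wu et al. (2026) obtain an order-$d\log d$ memory bound for mean estimation. A logarithmic cost is therefore expected. Theorem 2 identifies its coefficient at every accuracy, the $\log\log n$ term and the constant.

## 3 The Cost of Storing the First Moment

All proofs are in Appendix B.

### 3.1 Dense and subspace storage

The dense scheme vector-quantizes $\beta\hat m_{t-1}+w_t$ at every step. To retain $p$, it uses
$$
r(p)=\frac12\log_2\Big(1+\frac{p}{q(1-p)}\Big)
$$
bits per coordinate. Let $R$ be the lower convex envelope of $r$ on $[0,1)$.

If $\beta^2\le1/2$, then $R=r$. Otherwise $r$ is concave and then convex. In that case let $p_*$ minimize $r(p)/p$, and put $b_*=r(p_*)$. Then
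$$
R(p)=\begin{cases}p\,b_*/p_*,&p\le p_*,\\ r(p),&p\ge p_*.\end{cases}
$$
The linear part stores a fraction $p/p_*$ of the directions at $b_*$ bits each and discards the others. With $z=4^{b_*}>1$, the tangency condition is $\ln z=(1-1/z)(qz+\beta^2)$. As $\beta\to1$ it gives
$$
b_*=\tfrac12\log_2(n\ln n)+o(1),\qquad b_*/p_*=\tfrac12\log_2(e\,n\ln n)+o(1).
$$

**Proposition 1 (Achievability in long blocks).** *Fix $\beta\in(0,1)$ and $p\in[0,1)$. As $d\to\infty$, there are schemes with at most $dR(p)$ bits whose retention, averaged over coordinates, is at least $p-o(1)$.*

### 3.2 A matching lower bound

**Theorem 2 (Optimality at every accuracy as $\beta\to1$).** *For every $\delta>0$ there is $\beta_0<1$ with the following property. For all $\beta\in[\beta_0,1)$ and all $d$, every $B$-bit scheme in the Gaussian model of Section 2.1 that retains $(p_1,\dots,p_d)$ satisfies*
$$
B\ \ge\ \sum_{i=1}^d\big[R(p_i)-\delta\,p_i\big].
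$$

The error is proportional to the number of retained directions, and $\beta_0$ depends on neither $d$ nor the $p_i$. The theorem therefore stays sharp far below one bit per parameter.

For a budget of $b\le b_*$ bits per parameter, the best average retention in high dimension is
$$
\frac{2b}{\log_2(e\,n\ln n)+o(1)}.
$$
At fixed $b$, the dense scheme retains only about $(4^b-1)/n$. It falls short of the optimum by a factor of order $n/\ln n$.

The proof observes the stored estimate through Gaussian noise of varying size. It has three parts.

1. At each scale, the effective dimension is at least about $\sum_ip_i$. This gives the $\log n$ term.
2. If the effective dimension is barely larger, the rounding error must be tiny along a subspace. This gives the $\log\log n$ term.
3. That subspace can be recovered from a noisy view of the estimate, even if it depends on the state. This removes a constant loss at the finest scales.

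### 3.3 Error in preconditioner space

Now let the unquantized moment have limiting covariance $\Sigma\succ0$, and measure an error $e$ by $e^\top Ae$ for a fixed $A\succeq0$. Taking $A$ to be the square of a fixed preconditioner measures the error in the update. Let $\lambda_i$ be the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$, and define
$$
\mathcal D(B)=\min\Big\{\sum_i\lambda_i(1-p_i):\ \sum_iR(p_i)\le B\Big\}.
$$

**Corollary 3 (Water-filling with a jump).** *Store $M$ independent copies of this Gaussian moment jointly in $MB$ bits.*

*(a) For $\delta>0$, $\beta\ge\beta_0(\delta)$ with $L>2\delta$, and every $M\ge1$, the long-run average error per copy is at least $\mathcal D\big(B/(1-2\delta/L)\big)$.*

*(b) For every $\beta$, error $\mathcal D(B)$ is approached as $M\to\infty$. When $\beta^2>1/2$, the scheme discards the directions whose $\lambda_i$ is below a threshold and gives every stored direction at least $b_*$ bits.*

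When a Gaussian vector is compressed once, the allocation falls continuously to zero at the threshold. The jump is an effect of repeated storage.

## 4 An Explicit Bound for Every Momentum Coefficient

**Theorem 4.** *For every $\beta\in(0,1)$ and every $d$, a $B$-bit scheme in the Gaussian model of Section 2.1 that retains $(p_1,\dots,p_d)$ satisfies*
$$
B\ln2\ \ge\ \frac12\sum_{i=1}^d\Big[(L-0.02)\,p_i+\ln\frac1{1-p_i}\Big].
$$

Table 1 evaluates the formulas. It contains no training results.

**Table 1.** Critical bitwidth and average retention at one bit per parameter. The last column is the ceiling from Theorem 4.

| $\beta$ | $b_*$ | $p_*$ | Dense | Subspace | Any scheme |
|---|---|---|---|---|---|
| 0.90 | 1.54 | 0.59 | 0.363 | 0.381 | $\le0.465$ |
| 0.95 | 2.33 | 0.70 | 0.226 | 0.302 | $\le0.388$ |
| 0.99 | 3.90 | 0.82 | 0.056 | 0.209 | $\le0.274$ |

H. Li et al. use $\beta=0.9$ and $4.25$ bits per first-moment entry, counting block scales. At that budget, the least relative mean-square error in our isotropic model, in high dimension, lies between $1.39\%$ and $1.44\%$.

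## 5 Conclusion

For Gaussian gradient noise and $\beta$ near one, the memory cost of momentum is described by the convex envelope of the dense quantization curve. An asymptotically optimal design lowers the bitwidth only as far as $b_*$, and then saves memory by dropping directions.

**Limitations and future work.** Equality at fixed $\beta$ is not proved. We conjecture that Theorem 2 holds with $\delta=0$ for every $\beta$. The error in our proof decays very slowly, so Theorem 4 is the bound to use at practical values of $\beta$. The construction assumes a known covariance and is not computationally efficient. The model omits feedback from the weights to the gradients and changes in the preconditioner. The results concern reconstruction error, which, as H. Li et al. observe, does not by itself predict training stability.

## Appendix A. Background: Gaussian Channels and Transport

Information is measured in nats, and $h$ is differential entropy. The vectors $G,G_1,G_2$ are standard Gaussian. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

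**Fact A1 (Gaussian channel).** Let $Z$ be finite-valued, and set
$$
O=Z+\gamma^{-1/2}G,\qquad \eta(O)=\mathbb E[Z\mid O],\qquad F(\gamma)=2I(Z;O).
$$
Then $C_\gamma:=\nabla\eta(O)=\gamma\operatorname{Cov}(Z\mid O)\succeq0$, and
$$
F'(\gamma)=\mathbb E|Z-\eta(O)|^2=\frac{\mathbb E\operatorname{tr}C_\gamma}{\gamma},\qquad
F''(\gamma)=-\frac{\mathbb E\operatorname{tr}C_\gamma^2}{\gamma^2}.
$$
These identities are due to Guo et al. (2005) and Payaró and Palomar (2009). In particular $F$ is increasing and concave, with $F(0)=0$. The effective dimension $\mathbb E\operatorname{tr}C_\gamma$ is a finite-scale form of the MMSE dimension of Y. Wu and Verdú (2011).

**Fact A2 (Transport).** Let $N$ be centered and square-integrable, with a bounded density. It can be realized as $N=\nabla\varphi(G_1)$ with $\varphi$ convex (Brenier, 1991). The matrix $\sigma=\mathbb E[NG_1^\top]$ is then symmetric positive definite, and
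$$
h(N)\le h(G)+\ln\det\sigma.
$$
Indeed, the change-of-variables formula of McCann (1997) gives $h(N)-h(G)=\mathbb E\ln\det\nabla^2\varphi(G_1)$, with the almost-everywhere Hessian. Integration by parts identifies $\sigma$ with the Gaussian average of the distributional Hessian, which dominates the almost-everywhere one. Concavity of $\ln\det$ finishes the argument. This use of transport follows Talagrand (1996).

**Fact A3 (Hermite bound).** Let $G=aG_1+\sqrt{1-a^2}\,G_2$, with $G_1,G_2$ independent and $0\le a\le1$. Suppose the vector field $u(G_1)$ is orthogonal to all affine functions of $G_1$. Then, for smooth $f$,
$$
|\mathbb E\langle u(G_1),f(G)\rangle|\le a^2\,(\mathbb E|u|^2)^{1/2}(\mathbb E\|\nabla f\|^2)^{1/2}.
$$
Only Hermite components of $f$ of degree $j\ge2$ contribute. Conditioning on $G_1$ multiplies them by $a^j$, and the Gaussian Poincaré inequality bounds their norm.

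**Fact A4 (Resampling).** Let $(Z,O,X)$ be jointly distributed. Draw $\tilde X$ from the law of $X$ given $O$, conditionally independently of $Z$. Since $\tilde X$ has the law of $X$, data processing gives
$$
h(X)\le I(Z;O)+h(\tilde X\mid Z).
$$
We will bound the last term by its cross-entropy with a Gaussian.

## Appendix B. Omitted Proofs

### B.1 Reduction to a stationary scheme

Extend the noise to all integer times, so that $m_t$ is stationary. Restart the scheme every $T$ steps, with a uniformly random phase included in the seed. The resulting process is stationary. Replace the decoder by $Z_t=\mathbb E[m_t\mid S_t,\xi]$.

Along the horizons in the definition of retention, $\liminf\mathbb EZ_{t,i}^2\ge p_i$. The bound in Theorem 4 and the bound (13) below are continuous and increasing in each $p_i$. It therefore suffices to prove them for these stationary schemes, with $p_i=\mathbb EZ_{t,i}^2$. We also allow the state update to use fresh private randomness, which is needed in B.4.

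From now on, conditional expectations are also conditioned on the seed. Entropies and mutual informations are computed given the seed and then averaged. Write $Z=Z_t$ and $P=\mathbb E|Z|^2=\sum_ip_i$, and let $F$ be as in Fact A1. For $k\ge1$ put
$$
v_k=1-\beta^{2k},\qquad \gamma_k=\beta^{2k}/v_k,\qquad
Y_k=\beta^kZ_{t-k}+\sum_{j=0}^{k-1}\beta^jw_{t-j}.
$$
The variable $Y_k$ is the conditional mean of $m_t$ given $S_{t-k}$ and $w_{t-k+1},\dots,w_t$. Given these, $S_t$ carries no further information about $m_t$. Hence
$$
\mathbb E[Y_k\mid Z]=Z,\qquad \mathbb E|Y_k-Z|^2=v_k(d-P),\qquad
2h(Y_k)=F(\gamma_k)+d\ln(2\pi e\,v_k).\tag{1}
$$

Let $Y=Y_1$, and let $N=(Y-Z)/\sqrt q$ be the normalized rounding error. Then $\mathbb EN_i^2=1-p_i$. Each conditional law of $N$ given $Z$ is centered and has a bounded density. Define
$$
K=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(N\mid Z)\,\|\,\mathcal N(0,I)\big)=h(G)-h(N\mid Z)-P/2.
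$$
By (1),
$$
B\ln2\ \ge\ J:=I(Y;Z)=\tfrac12F(\gamma_1)+\tfrac12P+K.\tag{2}
$$

Finally, set $u_k=\ln(1+\gamma_k)$ and $\ell_k=u_k-u_{k+1}$. Then $u_1=L$, $\ell_k=\ln(1+q\gamma_k)$ and $q\gamma_k\le1/k$.

### B.2 Every scale has a cost

**Lemma 5.** *For every $k\ge1$,*
$$
F(\gamma_k)-F(\gamma_{k+1})\ge P(\ell_k-0.042\,\ell_k^3).
$$
*Moreover, $\sum_k0.042\,\ell_k^3\le0.02$.*

*Proof.* Observe $Z$ through fresh Gaussian noise at any signal-to-noise ratio $\gamma$, and let $V$ be the posterior mean. Data processing gives $I(V;Y_k)\le F(\gamma)/2$. By (1),
$$
\mathbb E|Y_k-V|^2=v_k(d-P)+F'(\gamma).
$$
Bound $h(Y_k\mid V)$ by cross-entropy with $\mathcal N(V,v_kI)$, and compare with the value of $h(Y_k)$ in (1). This gives
$$
F'(\gamma)\ge v_k\,[P+F(\gamma_k)-F(\gamma)].
$$
Thus $e^{v_k\gamma}[F(\gamma)-F(\gamma_k)-P]$ is nondecreasing in $\gamma$.

Apply this for the indices $k$ and $k+1$, at the point where $1+\gamma=(v_kv_{k+1})^{-1/2}$. With $a=\ell_k/2$, we obtain
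$$
F(\gamma_k)-F(\gamma)\ge P\big(e^{1-e^{-a}}-1\big),\qquad
F(\gamma)-F(\gamma_{k+1})\ge P\big(1-e^{1-e^{a}}\big).
$$
The right sides add up to
$$
P\int_{-a}^ae^{1+y-e^y}dy\ \ge\ P\int_{-a}^a(2+y-e^y)\,dy=P(4a-2\sinh a).
$$
Since $\ell_k\le\ln2$, this is at least $P(\ell_k-0.042\,\ell_k^3)$. The last claim follows from $\sum_k\ln^3(1+1/k)<0.47$. ∎

*Proof of Theorem 4.* Summing Lemma 5 gives $F(\gamma_1)\ge P(L-0.02)$. Gaussian variables maximize entropy at a given variance, so
$$
K+P/2=h(G)-h(N\mid Z)\ge-\tfrac12\sum_i\ln(1-p_i).
$$
Substitute both bounds in (2). ∎

### B.3 The cost per retained direction

**Proposition 6.** *As $\beta\to1$, uniformly over dimensions and stationary schemes,*
$$
J\ge\tfrac12P\,[L+\ln L+1-o(1)].
$$

*Proof.* All $O(\cdot)$ and $o(\cdot)$ terms refer to $L\to\infty$ and are uniform in the scheme and the dimension. We may assume $P>0$ and
$$
J\le\tfrac12P(L+\ln L+1).\tag{3}
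$$
Then (2), Lemma 5 and $K\ge0$ give
$$
F(\gamma_1)\le P(L+\ln L),\qquad K\le\tfrac12P(\ln L+0.02).\tag{4}
$$

Apply Fact A2 conditionally on $Z$. It gives
$$
N=\sigma(Z)G_1+N^\perp,
$$
where $G_1$ is independent of $Z$, and $N^\perp$ is conditionally orthogonal to all affine functions of $G_1$.

Put $g(y)=(y^2-1)/2-\ln y$ and $g_0(y)=g(\min\{y,1\})$. The function $g_0$ is nonnegative, convex and nonincreasing, and $g(y)\ge g_0(y)+(y-1)_+^2/2$. Fact A2 therefore yields
$$
K\ge\mathbb E\operatorname{tr}g_0(\sigma)+\Omega,\qquad
\Omega:=\tfrac12\,\mathbb E\big[\|(\sigma-I)_+\|^2+|N^\perp|^2\big].\tag{5}
$$

**Step 1: A window of intermediate scales.** Let $k_0=\lceil L^4\rceil$, and let $k_1$ be the largest $k$ with $\gamma_k\ge L^4$. For large $L$ we have $k_1>k_0$, $u_{k_0}=L-O(\ln L)$ and $u_{k_1}=O(\ln L)$. The window $[\gamma_{k_1},\gamma_{k_0}]$ has logarithmic length
$$
\Lambda=u_{k_0}-u_{k_1}+O(L^{-4})=L-O(\ln L).
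$$
Let $\overline{\mathbb E}$ denote expectation with $\ln\gamma$ also averaged uniformly over this window. Define the excess $x$ by
$$
F(\gamma_{k_0})-F(\gamma_{k_1})=P(u_{k_0}-u_{k_1}+x).
$$
Lemma 5 and (4) show that $-0.02\le x\le\ln L+0.02$ and $F(\gamma_{k_1})=O(P\ln L)$.

By Fact A1, the average effective dimension $D:=\overline{\mathbb E}\operatorname{tr}C_\gamma$ satisfies
$$
D=P\Big(1+\frac xL+O\Big(\frac{\ln^2L}{L^2}\Big)\Big),\qquad
\overline{\mathbb E}\operatorname{tr}C_\gamma^2\le D+O\Big(\frac{P\ln L}{L}\Big).\tag{6}
$$
For the second bound, integrate $-\gamma F''(\gamma)$ by parts and use $\gamma_{k_1}F'(\gamma_{k_1})\le F(\gamma_{k_1})$.

**Step 2: A small excess forces precise rounding.** Fix $\gamma$ in the window. Put $\varepsilon=1/L$, $\rho=1/\gamma$, $s=\rho-q\varepsilon>0$ and $\rho_1=s+q$. With an independent $G_2$, couple
$$
O=Z+\sqrt{q\varepsilon}\,G_1+\sqrt s\,G_2,\qquad X=Z+\sqrt q\,N+\sqrt s\,G_2.
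$$
Here $X=Y+\sqrt s\,G_2$. Writing $\gamma'=\beta^2/\rho_1$, we get
$$
2h(X)=F(\gamma')+d\ln(2\pi e\rho_1),\qquad \mathbb E|X|^2=\beta^2P+\rho_1d.
$$

Resample $\tilde X$ as in Fact A4. We have $\mathbb E\langle\tilde X,Z\rangle=\mathbb E\langle X,\eta(O)\rangle$ and $\mathbb E\langle O,\eta(O)\rangle=P$. Therefore
$$
\mathbb E|\tilde X-Z|^2=\rho_1d-qP-2\sqrt q\,\mathbb E\langle N-\sqrt\varepsilon\,G_1,\eta(O)\rangle.
$$
Fact A4, with cross-entropy against $\mathcal N(Z,\rho_1I)$, gives
$$
\frac{\rho_1}{q}\,[F(\gamma)-F(\gamma')]\ \ge\ P+\frac2{\sqrt q}\,\mathbb E\langle N-\sqrt\varepsilon\,G_1,\eta(O)\rangle.\tag{7}
$$

On the right side, integrate the part linear in $G_1$ by parts. Apply Fact A3 to $N^\perp$, with $a^2=q\varepsilon/\rho$ and $\nabla f=\sqrt\rho\,C_\gamma$. The right side of (7) is then at least
$$
P+2\sqrt\varepsilon\,\mathbb E\operatorname{tr}(\sigma C_\gamma)-2\varepsilon\,\mathbb E\operatorname{tr}C_\gamma
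-2\varepsilon\sqrt{q\gamma}\,\big(\mathbb E|N^\perp|^2\,\mathbb E\operatorname{tr}C_\gamma^2\big)^{1/2}.
$$
Since $q\gamma\le L^{-4}$, the window average of the last term is $O(PL^{-3}\sqrt{\ln L})$ by (4)–(6).

On the left side, $\gamma-\gamma'=q(1-\varepsilon+\rho)/(\rho\rho_1)$, and $\gamma'\ge\kappa\gamma$ with $\kappa=1-2/k_0$. By concavity, the left side of (7) is at most $(1-\varepsilon+L^{-4})\,\gamma F'(\kappa\gamma)$. The window average of $\gamma F'(\kappa\gamma)$ is at most
$$
\frac{F(\gamma_{k_0})-\kappa F(\gamma_{k_1})}{\kappa\Lambda}=D+O(PL^{-4}).
$$

Write $\tau=\overline{\mathbb E}\operatorname{tr}(\sigma C_\gamma)$. We have shown that $2\sqrt\varepsilon\,\tau\le(1+\varepsilon)D-P+O(PL^{-2})$. By (6),
$$
\sqrt L\,\tau\le\tfrac12P(1+x)+o(P).\tag{8}
$$

**Step 3: Precise rounding costs entropy.** For $y\ge0$, let $\psi(y)=\inf_{z>0}[g_0(z)+yz]$. Then
$$
\psi(0)=0,\qquad \psi'(y)=\tfrac12\big(\sqrt{y^2+4}-y\big),\qquad \psi(y)\ge\ln y+\tfrac12.
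$$
Since $\psi'$ is convex and decreasing, so is $\psi(y)/y=\int_0^1\psi'(ty)\,dt$.

In an eigenbasis of $C_\gamma$, convexity gives $\operatorname{tr}g_0(\sigma)\ge\sum_jg_0(\sigma_{jj})$. Hence
$$
\mathbb E\operatorname{tr}g_0(\sigma)+\sqrt L\,\tau\ \ge\ \overline{\mathbb E}\operatorname{tr}\psi(\sqrt L\,C_\gamma).
$$
Apply Jensen's inequality to $\psi(\sqrt L\,c)/c$, weighting each eigenvalue $c$ of $C_\gamma$ by $c/D$. By (6), the weighted mean of $c$ is at most $1+O(\ln L/L)$. The right side is therefore at least $\frac12P(\ln L+1)-o(P)$. With (5) and (8), this gives
$$
K\ge\tfrac12P(\ln L-x)+\Omega-o(P).\tag{9}
$$

Lemma 5, applied outside the window, gives $F(\gamma_1)\ge P(L+x-0.02)$. Inserting this and (9) in (2) cancels $x$:
$$
J\ge\tfrac12P(L+\ln L+1)+\Omega-0.01P-o(P).
$$
By (3), $\Omega\le P$ for large $L$. It remains to remove the loss $0.01P$, which comes from the finest scales.

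**Step 4: The precisely rounded subspace can be recovered.** Put $\zeta=\ln^2L/\sqrt L$. Let $\Pi=\Pi(Z)$ project onto the eigenspaces of $\sigma$ with eigenvalue at most $\zeta$, and let $\nu=\mathbb E\operatorname{tr}\Pi$.

Each such eigenvalue contributes at least $g_0(\zeta)=(\frac12-o(1))\ln L$ to (5). By (4), $\nu\le P+o(P)$. Also $I-\Pi\preceq\sigma/\zeta$, so (8) gives
$$
\overline{\mathbb E}\operatorname{tr}\big((I-\Pi)C_\gamma\big)\le\tau/\zeta=o(P).
$$
Expanding the square and using (6),
$$
0\le\overline{\mathbb E}\|C_\gamma-\Pi\|^2
=\overline{\mathbb E}\operatorname{tr}C_\gamma^2-2D+2\,\overline{\mathbb E}\operatorname{tr}\big((I-\Pi)C_\gamma\big)+\nu
\le\nu-P+o(P).
$$
Thus $\nu=P+o(P)$, and some $\gamma$ in the window has $\mathbb E\|C_\gamma-\Pi\|^2=o(P)$.

For $k<k_0$, an observation $O$ at level $\gamma_k$ can simulate one at this $\gamma$ by adding noise. If $\tilde Z$ is a conditionally independent copy of $Z$ given $O$, it follows that
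$$
\mathbb E\|\Pi(Z)-\Pi(\tilde Z)\|^2=2\,\mathbb E\|\Pi-\mathbb E[\Pi\mid O]\|^2=o(P),\tag{10}
$$
uniformly in $k<k_0$.

**Step 5: The finest scales.** Fix $k<k_0$ and put $s=1/\gamma_k$. Take $O=Z+\sqrt s\,G$ with $G$ independent of $(Z,N)$, and let $X=O+\sqrt q\,N$. Since $\beta^2/(s+q)=\gamma_{k+1}$,
$$
2h(X)=F(\gamma_{k+1})+d\ln(2\pi e(s+q)).
$$
Resample $(\tilde Z,\tilde N)$ given $O$, and set $\tilde X=O+\sqrt q\,\tilde N$. Then $\tilde X-Z=\sqrt s\,G+\sqrt q\,\tilde N$, and $\mathbb E[\tilde N\mid Z,O,\tilde Z]=0$.

Apply Fact A4 with cross-entropy against $\mathcal N\big(Z,\ s\Pi+(s+q)(I-\Pi)\big)$. With $y_k=q\gamma_k\le1/k$, the result is
$$
F(\gamma_k)-F(\gamma_{k+1})\ \ge\ P\ell_k+(\nu-P)\Big(\ell_k-\frac{y_k}{1+y_k}\Big)-\frac{y_k^2}{1+y_k}\,\mathbb E|\Pi\tilde N|^2.\tag{11}
$$

Write $\tilde\sigma=\sigma(\tilde Z)$ and $\tilde\Pi=\Pi(\tilde Z)$. Conditional orthogonality gives $\mathbb E|\Pi\tilde N|^2\le\mathbb E\|\Pi\tilde\sigma\|^2+\mathbb E|N^\perp|^2$. Splitting the spectrum of $\tilde\sigma$ at $\zeta$ and at $1$ gives
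$$
\|\Pi\tilde\sigma\|\le\|(\tilde\sigma-I)_+\|+\|\Pi-\tilde\Pi\|+\zeta\|\tilde\Pi\|.
$$
By (10), $\nu=O(P)$ and $\Omega\le P$,
$$
\mathbb E|\Pi\tilde N|^2\le\big(\sqrt{2\Omega}+o(\sqrt P)\big)^2=2\Omega+o(P).
$$

In (11), the coefficient of $\nu-P$ lies in $[0,1/k^2]$. The coefficients $y_k^2/(1+y_k)\le1/(k(k+1))$ sum to at most one. Summing over $k<k_0$ gives
$$
F(\gamma_1)-F(\gamma_{k_0})\ge P(u_1-u_{k_0})-2\Omega-o(P).
$$
At the coarse end, Lemma 5 gives $F(\gamma_{k_1})\ge Pu_{k_1}-o(P)$, because $k_1\to\infty$. Adding the window,
$$
F(\gamma_1)\ge P(L+x)-2\Omega-o(P).\tag{12}
$$
Insert (9) and (12) in (2). Both $x$ and $\Omega$ cancel, which proves the proposition. ∎

### B.4 Proof of Theorem 2

We reduce highly accurate coordinates to retention $p_0=1-1/L$. Put $p_i'=\min\{p_i,p_0\}$, and choose $a_i\in(0,1]$ with $a_i^2p_i=p_i'$. Let $a=\operatorname{diag}(a_i)$ and
$$
w_t'=aw_t+\sqrt q\,(I-a^2)^{1/2}G_t',
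$$
with independent standard Gaussians $G_t'$.

The sequence $w'$ has the same law as $w$, and $w_t$ can be sampled from $w_t'$ with fresh private randomness. So the same states $S_t$ form a stationary scheme for $w'$. For this scheme,
$$
Z'=aZ,\qquad N'=aN+(I-a^2)^{1/2}G_t',
$$
and its retentions are $p_i'$.

An observation of $aZ$ in Gaussian noise can be simulated from one of $Z$ at the same noise level. Thus $F(\gamma_1)$ does not increase. Independence of the coordinates of $G_t'$, followed by linear estimation, gives
$$
h(N'\mid Z)-h(aN\mid Z)=I(G_t';N'\mid Z)\ge\sum_iI(G_{t,i}';N_i')\ge\frac12\sum_i\ln\frac{1-p_i'}{a_i^2(1-p_i)}.
$$
Also $h(aN\mid Z)=h(N\mid Z)+\sum_i\ln a_i$. Compare (2) for the two schemes, and apply Proposition 6 to the new one:
$$
B\ln2\ \ge\ \frac12\sum_i\Big[p_i'\,(L+\ln L+1-o(1))+\ln\frac{1-p_i'}{1-p_i}\Big].\tag{13}
$$

Finally, $2r(p)\ln2\le L+\ln\frac1{1-p}$. Use this directly for $p\ge p_0$, and use $R(p)\le(p/p_0)\,r(p_0)$ for $p\le p_0$. Since $(L+\ln L)/p_0=L+\ln L+1+o(1)$, both cases give
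$$
2R(p_i)\ln2\le p_i'\,(L+\ln L+1+o(1))+\ln\frac{1-p_i'}{1-p_i}.
$$
Together with (13) and $p_i'\le p_i$, this proves the theorem. ∎

### B.5 Proofs of Proposition 1 and Corollary 3

*Proof of Proposition 1.* This is standard recompression with time sharing. Fix $b>0$, set $P_0=0$, and define
$$
s_t=\beta^2P_{t-1}+q,\qquad P_t=(1-4^{-b})s_t.
$$
The limit $p$ of $P_t$ satisfies $r(p)=b$.

At each step, draw $\lfloor2^{bd}\rfloor$ independent uniform unit vectors from the seed. Store the index of the one best aligned with $y_t=\beta\hat m_{t-1}+w_t$. Let $\hat m_t$ be that vector scaled to length $\sqrt{dP_t}$. As $d\to\infty$, its cosine with $y_t$ tends in probability to $\sqrt{1-4^{-b}}$, by the spherical-cap estimate (Sakrison, 1968). Its component orthogonal to $y_t$ has a uniformly random direction.

By induction on $t$, both $|y_t|^2/d$ and $\langle m_t,y_t\rangle/d$ tend to $s_t$ in probability, and $\langle m_t,\hat m_t\rangle/d$ tends to $P_t$. The last variable is bounded in $L^2$, so its mean converges too. The error per coordinate is at most $1-P_t+o(1)$.

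Restart every $T$ steps. Noise from before a restart is independent of the estimate, so the same error bound applies in every period. Letting $d\to\infty$ and then $T\to\infty$ attains the pair $(p,r(p))$. Running the scheme on a fraction $\alpha$ of the coordinates attains $(\alpha p,\alpha r(p))$. These pairs include the whole graph of $R$. ∎

*Proof of Corollary 3.* Whiten the noise and diagonalize $\Sigma^{1/2}A\Sigma^{1/2}$. This gives the model of Section 2.1, with error weights $\lambda_i$.

For (a), pass to horizons along which all coordinate errors converge, and replace any negative retention by zero. Let $\bar p_i$ be the average retention over the $M$ copies of direction $i$. Theorem 2 and convexity give $B\ge\sum_i[R(\bar p_i)-\delta\bar p_i]$. Proposition 1 and Theorem 4 imply $R(p)\ge pL/2$. Hence $\sum_iR(\bar p_i)\le B/(1-2\delta/L)$, as required.

For (b), apply Proposition 1 to the $M$ copies of each direction. For $B>0$ and $A\ne0$, convex duality gives a multiplier $\mu>0$ such that each optimal $p_i$ minimizes $\mu R(p)-\lambda_ip$. Thus $p_i=0$ when $\lambda_i<\mu b_*/p_*$, and $p_i\ge p_*$ when $\lambda_i>\mu b_*/p_*$. At equality, a fraction of the copies is stored at $b_*$ bits each. If $B=0$ or $A=0$, nothing is stored. ∎
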